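# Slipping Robots Can Need Superpolynomially Many Actions to Localize in Known Mazes

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a robot that knows a grid maze with $n$ free squares and no rotational symmetry, senses only the adjacent walls, and does not know its position and orientation. If its actuators are exact, it can localize with $O(n)$ actions. We show that no polynomial bound survives if its forward action can slip to the left and to the right, however small the fixed probabilities of these errors are. In some mazes, every method then needs $n^{\Omega(\log n/\log\log n)}$ actions merely to tell, with probability 2/3, which half of the maze the robot is in. This holds with exact sensors, exact turn actions, known error probabilities, and unlimited planning time, and although certain localization remains possible. If the forward action can also move the robot backward and rotate it in either direction, the bound rises to $2^{2^{\Omega(\sqrt{\log n})}}$, which exceeds every quasipolynomial. In contrast, if the forward action can fail only by leaving the robot in place, with a known fixed probability less than one, then polynomially many actions suffice to localize with high probability in every maze without rotational symmetry.

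## 1 Introduction

Interleaving planning and plan executions lets an agent replace deliberation with observation. Koenig [10] demonstrated this with Min-Max LRTA* on robot-navigation tasks in known mazes with an unknown start pose. His model has exact actuators, which he justified with measurements on actual robots: turns always succeeded, and forward actions succeeded at least 99.57 percent of the time. For robots with actuator uncertainty, he pointed to partially observable Markov decision process (POMDP) models and to real-time search in their belief spaces [3], and remarked on the lack of analytical results for such methods.

The usual concern about these models is their planning time. We study a prior question: does a good plan exist at all? With exact actuators, depth-first search gathers all the information in a maze with linearly many actions. One might expect rare errors to cost a polynomial factor at worst. The robot can retrace its steps and repeat its measurements, and it knows both the maze and the error probabilities.

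We show that this expectation is false, and that the kind of error decides the outcome. For robots that sense the adjacent walls and whose turn actions are exact, we obtain the following bounds over mazes without rotational symmetry. The error probabilities are fixed and known.

| Errors of the forward action | Actions needed to localize with probability 2/3 |
|---|---|
| none | $O(n)$ in every maze (depth-first search) |
| staying in place only | polynomial in every maze (Theorem 6) |
| slipping left and right | $n^{\Omega(\log n/\log\log n)}$ in some mazes (Theorem 1a) |
| also slipping backward and rotating either way | $2^{2^{\Omega(\sqrt{\log n})}}$ in some mazes (Theorem 1b) |

The lower bounds concern plan-execution time. They need no complexity-theoretic assumption and apply to every planning method, whatever its look-ahead, memory, and heuristic knowledge. To our knowledge, they are the first superpolynomial lower bounds for localization in known planar mazes with spatially uniform actuator uncertainty.

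Our mazes consist of a hall lined with dead-end corridors of nearly equal lengths. One visit to a corridor reveals very little about its length. To repeat the measurement, the robot has to return to the hall, where it can slip unnoticed to the next corridor. We arrange the lengths so that no way of combining such measurements succeeds quickly.

Section 2 states the model and the main theorem. Section 3 analyzes a simpler task, reading a string from a drifting position, and Section 4 reduces the localization bound to it. Section 5 treats robots that only stall. We then discuss related results and open problems.

## 2 Robot-Navigation Tasks with Actuator Uncertainty

A *maze* is a finite connected set of free squares of the grid $\mathbb Z^2$. All other squares are walls. A *pose* is a free square together with one of four orientations. Initially and after each action, the robot observes without error which of the squares ahead of it, behind it, to its left, and to its right are walls.

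The robot can turn by ninety degrees in either direction, which always succeeds. It can also execute a *forward action*, whose outcome is drawn independently from a known distribution $\mu$ over seven possibilities:

- a *step* ahead, left, right, or back, which preserves the orientation and has no effect if the target square is a wall;
- a *spin* to the left or right, which rotates the robot in place by ninety degrees;
- a *stall*, which has no effect.

The robot is not told the outcome.

**Definition 1** *The distribution $\mu$ is* $\gamma$-slippery *if the steps ahead, left, and right each have probability at least $\gamma$. It is* $\gamma$-erratic *if all four steps and both spins each have probability at least $\gamma$.*

A *move* is any number of turns followed by one forward action. Turns yield no information, and our lower bounds count only moves. A *method* is any rule, possibly randomized, that uses the past observations to choose the next move or to stop with an answer. Logarithms have base two, and the *distance* between two distributions is their total variation distance.

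**Theorem 1** *There is a constant $c>0$ with the following property. For every sufficiently large $n$ and in each of the cases*

*(a) $\mu$ is $(1/\log n)$-slippery and $T_0=n^{c\log n/\log\log n}$,*

*(b) $\mu$ is $(1/\log n)$-erratic and $T_0=2^{2^{c\sqrt{\log n}}}$,*

*there is a maze with at most $n$ free squares, divided into two wings, with two designated start poses. The maze depends only on $n$ and the case. If the start pose is drawn uniformly from the two, then no method stops within $T_0$ moves and correctly names the wing that the robot is in with probability greater than $1/2+1/T_0$. Nevertheless, some method determines the pose with certainty after a finite expected number of moves.*

Every fixed distribution that gives the required outcomes positive probability satisfies the hypothesis once $n$ is large. We prove the theorem in Section 4. It has three immediate consequences for these mazes.

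First, a method that localizes with probability 2/3 makes more than $T_0$ moves with probability at least $1/6-1/T_0$. Its expected plan-execution time is thus $\Omega(T_0)$. Second, the same bound holds for goal-directed navigation when the goal is an entire wing, since stopping amounts to naming that wing. Third, solving the task repeatedly does not help if the start pose is redrawn independently each time. The earlier experience is then just a source of random bits.

## 3 A Simpler Task: Reading a String from a Drifting Position

In this section, we construct two strings that look alike to an agent that reads only a few bits while its position drifts. Fix $\alpha\in\{1/2,1\}$, an integer $J\ge1$, and $K=2^J$. Let $k\ge 8K$ be an integer that exceeds a sufficiently large absolute constant, and let $m=k^3$.

### 3.1 Programs

A *program* $\pi$ is a finite sequence of rounds that move a token on $\mathbb Z$. Each round first moves the token by a specified integer, its *shift*. A *coin round* then moves it by an independent uniform element of $\{-1,+1\}$. A *read round* finally compares a specified bit with the bit at the token's position in a string $x:\mathbb Z\to\{0,1\}$. A round can be of both kinds or of neither.

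Let $P^x_\pi(z,z')$ be the probability that a token started at $z$ ends at $z'$ and that all comparisons succeed. Concatenating programs multiplies these matrices. We use the submultiplicative norm
$$\|F\|=\sup_z\sum_{z'}|F(z,z')|,$$
for which $\|P^x_\pi\|\le1$.

**Definition 2** *A program is* regular *if every $k$ consecutive rounds include a coin round and, for every $\ell$, the shifts of every $\ell$ consecutive rounds sum to at most $k^2\ell^\alpha$ in absolute value.*

The case $\alpha=1$ will describe robots that can hold their course, and the case $\alpha=1/2$ robots that cannot.

### 3.2 The Strings

For $U\subseteq\{0,\dots,m-1\}$, the vector of power sums $(\sum_{i\in U}i^e)_{e=0}^{k-1}$ takes at most $(m^k+1)^k<2^m$ values. Fix two different sets $U$ and $U'$ with the same vector. Then
$$p(\lambda)=\sum_{i\in U}\lambda^i-\sum_{i\in U'}\lambda^i \quad\text{is divisible by }(1-\lambda)^k. \tag{1}$$

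We define *blocks* $A_j\ne B_j$ of a common even length $s_j$. Let $A_0=00$, $B_0=11$, and $G_0=0$. Given level $j$, let
$$G_{j+1}=k^9s_j^2,\qquad \rho_{j+1}=2k^2(3KG_{j+1})^\alpha,\qquad r_j=\lceil\rho_{j+1}/s_j\rceil .$$
Let $C_j(U)$ consist of $m$ blocks numbered from zero, where block $i$ is $B_j$ if $i\in U$ and $A_j$ otherwise. With exponents denoting repetition, define
$$A_{j+1}=A_j^{r_j}\,C_j(U)\,A_j^{r_j},\qquad B_{j+1}=A_j^{r_j}\,C_j(U')\,A_j^{r_j}.$$

We call the middle part of a block its *core*. At level zero, the core is the whole block. The two blocks of a level differ only in their cores. A *level-$j$ string* is a two-sided infinite concatenation of blocks $A_j$ and $B_j$, with block $i$ starting at position $is_j$.

We have $s_{j+1}\ge k^3s_j$, and hence $G_j\le k^3s_j^2$. Also,
$$s_{j+1}\le 2\rho_{j+1}+(m+2)s_j\le k^{13}s_j^{2\alpha}.$$
Consequently,
$$s_J\le k^{14K}\ \text{ if }\alpha=1,\qquad s_J\le k^{14J}\ \text{ if }\alpha=1/2. \tag{2}$$

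**Definition 3** *For $j\ge1$, a* $j$-window *is a regular program with at most $3KG_j$ rounds and between one and $K$ read rounds, none of them among its first $G_j$ or last $G_j$ rounds. A* $0$-window *is a regular program that consists of one read round.*

### 3.3 Few Reads Cannot Distinguish the Strings

Each level doubles the number of reads that are needed. With fewer than $2^{j+1}$ reads, an agent can examine at most one level-$j$ block closely enough to recognize it. It does not know precisely which block it examined, and (1) makes the blurred result almost the same for $U$ and $U'$.

**Theorem 2** *If $x$ and $y$ are level-$J$ strings and $\pi$ is a $J$-window with fewer than $K$ read rounds, then $\|P^x_\pi-P^y_\pi\|\le2^{-k/2}$.*

**Proof:** By the maximal form of Hoeffding's inequality, the partial sums of the coins in $\ell$ rounds stay within $k\sqrt\ell$ of zero, except with probability $2e^{-k^2/2}\le2^{-k}$. Thus, in a $j$-window with $j\ge1$, the token stays within $\rho_j$ of its start, except with probability $2^{-k}$. Different level-$j$ cores are more than $2\rho_j$ apart. This gives the following fact, which is trivial for $j=0$:

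(∗) Except with probability $2^{-k}$, a $j$-window reads from at most one level-$j$ core.

Let $\varepsilon_0=0$ and $\varepsilon_{j+1}=2K\varepsilon_j+(4m+4)2^{-k}$. We prove by induction that $\|P^x_\pi-P^y_\pi\|\le\varepsilon_j$ for all level-$j$ strings and all $j$-windows with fewer than $2^j$ read rounds. This suffices, because $(2K)^J\le2^{2K}\le2^{k/4}$ and therefore
$$\varepsilon_J\le(4m+4)(2K)^J2^{-k}\le2^{-k/2}.$$

The claim is vacuous for $j=0$. Assume it for some $j<J$. Let $x$ and $y$ be level-$(j+1)$ strings and $\pi$ a $(j+1)$-window with fewer than $2^{j+1}$ read rounds. Write $s=s_j$. For $V\subseteq\mathbb Z$, let $a[V]$ be the level-$j$ string that has $B_j$ exactly at the block numbers in $V$, and let $a=a[\emptyset]$.

*Step 1: Restricting to one core.* Fix a start $z$. Within distance $\rho_{j+1}$ of $z$, the strings $x$ and $y$ either agree, or coincide in some order with $a[U]$ and $a[U']$ translated by a common amount. Changing a string outside this range changes row $z$ of its matrix by at most $2^{-k}$ in total. Hence
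$$\|P^x_\pi-P^y_\pi\|\le 2\cdot2^{-k}+\|P^{a[U]}_\pi-P^{a[U']}_\pi\| .$$

*Step 2: Removing the light windows.* Surround each read round with the $G_j$ rounds on either side of it, and merge intervals that overlap. This splits $\pi$ into at most $K$ $j$-windows and rounds without reads. Call a $j$-window *heavy* if it has at least $2^j$ read rounds, and *light* otherwise. At most one is heavy.

In the products that form $P^{a[U]}_\pi$ and $P^{a[U']}_\pi$, replace the matrix of every light window with its matrix for $a$. By the induction hypothesis, the total error is at most $2K\varepsilon_j$. If there is no heavy window, the two products are now equal. Otherwise, their difference is
$$P_1\bigl(P^{a[U]}_\kappa-P^{a[U']}_\kappa\bigr)P_2,$$
where $\kappa$ is the heavy window, and $P_1$ and $P_2$ are the matrices for $a$ of the parts of $\pi$ before and after it.

*Step 3: Splitting the heavy window.* Define the matrix $S$ by $S(z,z+1)=1$ and zeros elsewhere. Let $\Delta=P^{a[\{0\}]}_\kappa-P^a_\kappa$. Then $P^{a[\{i\}]}_\kappa-P^a_\kappa=S^{-is}\Delta S^{is}$.

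For a fixed trajectory of the token in $\kappa$, let $\chi(w)$ indicate that all comparisons with the string $w$ succeed. The expression
$$\chi(a[U])-\chi(a)-\sum_{i\in U}\bigl(\chi(a[\{i\}])-\chi(a)\bigr)$$
is zero if the trajectory reads from at most one core, and its absolute value never exceeds $m+1$. By (∗),
$$\Bigl\|P^{a[U]}_\kappa-P^a_\kappa-\sum_{i\in U}S^{-is}\Delta S^{is}\Bigr\|\le(m+1)2^{-k},$$
and the same holds for $U'$.

The matrices $P_1$ and $P_2$ commute with $S^s$, because $a$ has period $s$. Define the operator $\Phi(F)=S^{-2}FS^2$. Up to an error of $2(m+1)2^{-k}$, the difference from Step 2 equals
$$p(\Phi^{s/2})(P_1\Delta P_2). \tag{3}$$

*Step 4: Using the drift.* Let $N=(4ms)^2$ and $H=((S+S^{-1})/2)^N$. The binomial distribution with parameters $N$ and $1/2$ is unimodal, and its probabilities are at most $N^{-1/2}$. Therefore
$$\|(I-S^{\pm2})H\|\le 2N^{-1/2}=1/(2ms).$$

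The first $G_{j+1}-G_j$ rounds of $\pi$ precede all $j$-windows and include at least $kN=16k^7s^2$ coin rounds. Their matrices commute with each other. The last $G_{j+1}-G_j$ rounds behave symmetrically. Thus $P_1\Delta P_2=H^kEH^k$ for some matrix $E$ with $\|E\|\le2$.

Write $\Phi=\Phi_1\Phi_2$, where $\Phi_1(F)=S^{-2}F$ and $\Phi_2(F)=FS^2$ commute and preserve the norm. Expand the $k$th power of
$$1-\Phi=(1-\Phi_1)+\Phi_1(1-\Phi_2)$$
into $2^k$ terms. In each term, pair each of the $k$ differences with its own factor $H$ on the appropriate side of $E$. This gives
$$\|(1-\Phi)^k(H^kEH^k)\|\le 2^k\cdot2\,(2ms)^{-k}=2(ms)^{-k}.$$

Dividing a polynomial of degree less than $m$ by $1-\lambda$ replaces its coefficients with partial sums, and so multiplies the sum of their absolute values by at most $m$. Moreover, $1-\lambda^{s/2}=(1-\lambda)(1+\lambda+\dots+\lambda^{s/2-1})$. By (1), we can therefore write $p(\lambda^{s/2})=(1-\lambda)^kq(\lambda)$, where the absolute values of the coefficients of $q$ sum to at most $m^{k+1}(s/2)^k$. The norm of (3) is thus at most
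$$m^{k+1}(s/2)^k\cdot2(ms)^{-k}=2m\,2^{-k}.$$
The contributions of the four steps add up to $\varepsilon_{j+1}$. ■

## 4 Analysis of the Plan-Execution Time of Slipping Robots

In this section, we encode the two strings in mazes and prove Theorem 1. Throughout, $n$ is sufficiently large. We may assume that the method is deterministic, by conditioning on its random bits.

### 4.1 The Mazes

Let $\gamma=1/\log n$, $L=\lfloor\sqrt n\rfloor$, and $\eta=L^{-1/4}$. We choose the parameters of Section 3 as follows.

- In case (a), $\alpha=1$, $k=\lceil\log^8n\rceil$, and $K=2^J$ is the largest power of two with $k^{70K}\le L^{1/8}$. Thus $K=\Theta(\log n/\log\log n)$.
- In case (b), $\alpha=1/2$, $J=\lfloor\sqrt{\log n}/100\rfloor$, $K=2^J$, and $k=K^2$.

In both cases, $k\ge K\log^7n$. Let $T=\lfloor L^{K/20}\rfloor$. Then $\log T=n^{o(1)}$, and $T\ge T_0$ for a suitable constant $c$. It suffices to prove the lower bound with $T$ in place of $T_0$.

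Write $A$, $B$, $s$, and $G$ for $A_J$, $B_J$, $s_J$, and $G_J$. Let $R=15KG$ and $W=(2R+1)s$. Since $G\le k^3s^2$ and $s\ge2k^3$, we have $W\le31k^4s^3\le s^5$. By (2), in both cases
$$3KG\le W\le L^{1/8}. \tag{4}$$

Let $x$ be the level-$J$ string all of whose blocks are $A$. Let $y$ result from $x$ by replacing block number $R$ with $B$.

The *wing for a string $w$* has a *hall* that occupies columns $0,\dots,W$ and rows $-2,\dots,2$. In each even column $X$ with $0<X<W$, it also has two *teeth*. These are dead-end corridors of width one and length $L+w(X)$ that leave the hall to the north and to the south (Figure 1).

```
      |     | |
    | | | | | | | |      teeth of length L or L+1
    | | | | | | | |
  ===================    hall of five rows
    | | | | | | | |
    | | | | | | | |
      |     | |
```
Figure 1: A Wing

The maze $M_A$ has the wing for $x$ as its east wing. Its west wing is the image of the east wing under the half-turn $(X,Y)\mapsto(-1-X,-Y)$. The maze $M_B$ has the same west wing, but the wing for $y$ as its east wing. Both mazes have at most $10(W+1)+2W(L+1)\le n$ free squares. The two start poses are $(0,0)$ facing east and $(-1,0)$ facing west.

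The maze of Theorem 1 is $M_B$. We show that the robot cannot tell it from the symmetric maze $M_A$.

### 4.2 Properties of the Hall and the Teeth

The hall creates unnoticed errors no matter how the robot behaves. Let the *infinite hall* consist of rows $-2,\dots,2$, with teeth on both sides in all even columns.

**Theorem 3** *Consider any pose in the infinite hall and any deterministic method with any history.*

*(i) There are two sequences of four outcomes, each outcome a step ahead, left, or right, that keep the robot in the hall, produce the same observations, and end with the same orientation in the same row, two columns apart.*

*(ii) There are two sequences, each of three steps followed by a spin, that keep the robot in the hall, produce the same observations, and end on the same square of row 0 with opposite orientations.*

**Proof:** (i) A move that faces north or south can result in a step east or west. A move that faces east or west can result in a step in that direction, north, or south. In particular, every move permits a horizontal step. Once the two sequences are two columns apart, we can therefore extend them to length four with identical horizontal steps.

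Start with a common sequence. If the next move faces north or south, let one sequence step east and the other west. If it faces east or west and the robot is not in row 0, step toward row 0. This happens at most twice.

In the remaining case, the robot is in row 0 and its move faces a horizontal direction $e$. It sees no walls in rows $-1$, $0$, and $1$. Its following move therefore faces the same direction $e'$ whether it now steps in direction $e$ or north.

- If $e'$ is vertical, use $(e,\text{east})$ and $(e,\text{west})$.
- If $e'=e$, use $(e,e)$ and $(\text{north},\text{south})$.
- If $e'$ is opposite to $e$, use $(e,\text{north})$ and $(\text{north},e')$.

(ii) Step to row 0, add horizontal steps until three steps have been made, and then spin left in one sequence and right in the other. ■

A *visit* begins when the robot has just entered a tooth and ends when it is back in the hall. If a visit lasts $T$ moves without ending, we put the robot back on the hall square at the mouth of the tooth, with its orientation unchanged. This convention does not affect the first $T$ moves of the robot. The *result* of a visit consists of its observations and the final orientation.

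A visit reveals little about the length of the tooth, even if the robot travels up and down the tooth many times.

**Theorem 4** *For every deterministic method, history, and initial orientation, the results of a visit to a tooth of length $L$ and of a visit to a tooth of length $L+1$ have distributions at distance at most $\eta$.*

**Proof:** The proof is given in Appendix A.1. ■

Consequently, there are distributions $Q$, $Q_0$, and $Q_1$ such that the result for length $L+b$ has distribution
$$(1-\eta)Q+\eta Q_b\qquad(b\in\{0,1\}). \tag{5}$$

### 4.3 Lower Bound on the Plan-Execution Time

The *record* of the robot lists its observation and its wing, initially and after every move. The method sees only the observations.

By (5), we can pretend that the length of a tooth matters only on rare occasions, chosen independently of the robot. By Theorem 3, the robot drifts between these occasions. This is the situation of Section 3.

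**Theorem 5** *For either start pose and every deterministic method, the records of the first $T$ moves in $M_A$ and in $M_B$ have distributions at distance at most $1/T$.*

**Proof:** Extend the method arbitrarily so that it never stops.

*Rounds.* A round starts in the hall. Its *hall part* lasts for four moves or until the robot enters a tooth, whichever comes first. If the robot enters a tooth, the round also includes the visit. A round changes the column by at most four, and the first $T$ rounds contain the first $T$ moves.

Two poses of the infinite hall belong to the same *class* if they are related by translations by two columns and the half-turn about $(0,0)$. The *sign* of a pose is $+1$ if it faces north or east, and $-1$ otherwise. Class, column, and sign determine the pose. Outcomes and observations are relative to the robot. We can therefore choose the sequences in Theorem 3 and the decompositions (5) to depend only on the past observations and the class of the current pose. For this purpose, we express the final orientation of a visit relative to its initial orientation.

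*The schedule.* Let $\beta=2\gamma^4$. Independently for each round, draw a type. It is *coin* with probability $\beta$, *scramble* with probability $\beta$ in case (b) and zero in case (a), and *plain* otherwise. Independently of the types, mark each round as a *read round* with probability $\eta$. These choices form the *schedule*.

If a round starts in one of the columns $5,\dots,W-5$, its hall part behaves as in the infinite hall, and we generate it as follows.

- A coin round uses one of the two sequences of Theorem 3(i), chosen uniformly.
- A scramble round uses one of the two sequences of Theorem 3(ii), chosen uniformly.
- A plain round uses the true distribution, renormalized after subtracting $\gamma^4$ from each of the two (in case (b), four) distinct sequences above.

The subtraction is possible because each of these sequences has probability at least $\gamma^4$. Rounds that start in other columns ignore their type. The result of a visit to a tooth of length $L+b$ is drawn from $Q_b$ in a read round and from $Q$ otherwise. Averaged over the schedule, this is the true process.

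Surround each read round with the $G$ rounds on either side of it, as far as they exist, and merge overlapping intervals into *windows*. Call the schedule *good* if the following hold among the first $2T$ rounds:

1. Every $k$ consecutive rounds include a coin round and, in case (b), a scramble round.
2. No $3KG$ consecutive rounds include $K$ read rounds.

By (4), the schedule fails to be good with probability at most
$$4T(1-\beta)^k+2T(3KG\eta)^K\le4Te^{-2K\log^3n}+2TL^{-K/8}\le\frac1{2T}.$$

Fix a good schedule. Consecutive read rounds of a window are at most $2G$ apart, and $T\ge4KG$. Hence every window that starts within the first $T$ rounds has fewer than $K$ read rounds, has at most $3KG$ rounds, and lies within the first $2T$ rounds.

Given the schedule, the *state*, consisting of the record so far and the pose, is a Markov chain from round to round. Outside the windows, its transitions are the same in both mazes. We claim that, from any common state, the states after one of these windows in the two mazes have distributions at distance at most $2^{-k/4}$. Summing over at most $T$ windows then bounds the distance of the records by $1/(2T)+T2^{-k/4}\le1/T$.

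*Distant windows.* If a window starts more than $12KG$ columns away from block $R$ of the east wing, the robot cannot reach this block during the window. The transitions are then the same in both mazes. This covers a window that is cut short by the start of the process, because $Rs\ge30KG$.

*Other windows.* In every other window, the robot stays within $24KG$ columns of block $R$, and thus within columns $5,\dots,W-5$. In each read round, let the *bit read* be the bit of $x$ or $y$, respectively, at the column reached by the hall part.

Suppose that round $t$ starts with sign $\sigma_t$. It changes the column by $\sigma_tu_t$ for some integer $u_t$ with $|u_t|\le4$, plus an independent uniform $\pm1$ if it is a coin round. It multiplies the sign by some $\tau_t\in\{-1,+1\}$, unless it is a scramble round, in which case the new sign is independent and uniform.

The two sequences of a coin or scramble round give the same observations and end in the same class. Let $\omega$ collect independent random numbers that drive all the other choices in the window. By induction over the rounds, the observations, the classes, and the numbers $u_t$ and $\tau_t$ are determined by the initial state, $\omega$, and the bits read. They do not otherwise depend on the coins, the scrambled signs, or the maze. The wing does not change during the window.

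Fix $\omega$, the scrambled signs, and a candidate sequence $b$ of bits read. These determine a program $\pi$, with shifts $\sigma_tu_t$, with the coin and read rounds of the schedule, and with $b$ as its specified bits. Given the initial column $z$, the conditional probability of reading $b$ and ending in column $z'$ is $P^x_\pi(z,z')$ in $M_A$ and $P^y_\pi(z,z')$ in $M_B$. The final state is the same function of $\omega$, the scrambled signs, $b$, and $z'$ in both mazes. The distance of the final states is therefore at most
$$\frac12\sum_b\mathbb E\,\|P^x_\pi-P^y_\pi\|, \tag{6}$$
where the expectation is over $\omega$ and the scrambled signs.

It remains to check that $\pi$ is regular. In case (a) it always is, because the shifts of $\ell$ rounds sum to at most $4\ell$ in absolute value.

In case (b), fix $\omega$ and $b$, and cut the window after every scramble round. Each piece has at most $k$ rounds. In every piece but the first, the shifts are fixed numbers multiplied by a common uniform sign, independently across pieces. Consider any $\ell$ consecutive rounds. The first piece contributes at most $4k\le k^2\sqrt\ell/2$ to the absolute value of their total shift. The squares of the contributions of the other pieces sum to at most $4k\cdot4\ell$. By Hoeffding's inequality, these contributions total more than $k^2\sqrt\ell/2$ in absolute value with probability at most $2e^{-k^3/128}$. There are at most $n^2$ intervals of rounds, so $\pi$ is regular except with probability $2^{-k}$.

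A regular $\pi$ is a $J$-window with fewer than $K$ read rounds. By Theorem 2, expression (6) is at most
$$\tfrac12\,2^K\bigl(2^{-k/2}+2\cdot2^{-k}\bigr)\le2^{-k/4}. \qquad ■$$

**Proof of Theorem 1:** In $M_A$, the half-turn exchanges the two start poses and the two wings. The same outcomes thus produce the same observations from both start poses, with the robot always in opposite wings. The two probabilities of naming the correct wing within $T$ moves therefore sum to at most one. Success is determined by the record of the first $T$ moves. By Theorem 5, each of the two probabilities is at most $1/T$ larger in $M_B$, so their average is at most $1/2+1/T$.

We now show that certain localization is possible in $M_B$. The strings $x$ and $y$ differ at some even position $X$. The teeth at distance $d=W-X$ from an end of the hall thus have length $L$ in exactly one wing.

Consider the following experiment. The robot starts in a corner of that wing, with the end wall behind it and the side wall to its left. It walks along the side wall to the other end of the hall, with a detour to the tip of the tooth at distance $d$. With positive probability, all outcomes are steps ahead. We claim that the resulting observations identify the pose.

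Take any execution of the same actions that produces these observations. It contains no spin, since the wall patterns immediately before and after a forward action are never ninety-degree rotations of each other. The observations in the tooth then show that the robot otherwise faces along the hall. The first and last observations show that it traveled from one end to the other. It did so with the least possible number of moves within the hall. Hence the tooth was at distance $d$ from the first end. Its tip was reached in $L$ moves, so it has length $L$. This identifies the wing, and thus the final pose.

The robot now alternates between $3n$ uniformly random actions and the actions of this experiment. From every pose, an attempt produces the identifying observations with positive probability. Since there are finitely many poses, the expected number of attempts is finite. ■

## 5 Another Kind of Actuator Uncertainty: Stalling

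A robot that only stalls also loses track of its position along a featureless wall. However, it never leaves the row or column along which it travels, and it never skips a square. It can therefore repeat a measurement as often as it likes.

**Theorem 6** *Assume that the forward action steps ahead with known probability $q>0$ and stalls otherwise. In every known maze with $n$ free squares and no rotational symmetry, the robot can determine its pose with probability at least $1-\delta$, from any start pose, with a number of actions polynomial in $n$, $1/q$, and $1/\delta$.*

**Proof:** The proof is given in Appendix A.2. ■

Thus, a robot that stalls 99 percent of the time has a polynomial guarantee, while a robot that slips to each side once in a million moves has none.

## 6 Related Results

**Localization with exact actuators.** Genesereth and Nourbakhsh [9] and Koenig [10] interleave planning and plan executions for these tasks. Koenig, Mitchell, Mudgal, and Tovey [11] prove polylogarithmic upper and lower bounds on how well the optimal travel distance can be approximated. In that setting, short plans always exist and the difficulty is to find the best one.

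**Localization with uncertain actuators.** Simmons and Koenig [14] navigate with POMDP models, Fox, Burgard, and Thrun [8] choose actions so as to reduce the pose uncertainty, and Bonet and Geffner [3] apply real-time search to belief spaces. Theorem 1 limits all such methods in our model. Hardness results for POMDPs, such as that of Papadimitriou and Tsitsiklis [13], concern the computation of a plan. Theorem 1 concerns the execution time of the best plan.

**Map learning.** Basye, Dean, and Vitter [2] and Basye and Dean [1] learn maps despite movement errors when landmarks are available. Dean et al. [6] handle noisy observations with the help of distinguishing sequences. In our mazes, the map is known and a distinguishing experiment of linear length exists, but the robot cannot execute it reliably.

**String reconstruction.** These results are the closest to ours mathematically. In trace reconstruction, a passive observer receives copies of a string with random deletions. A recent preprint [12] gives a lower bound of $n^{\Omega(\log\log n)}$ copies for fixed deletion probabilities. Burudgunte, Valiant, and Wang [5] give a quasipolynomial upper bound. Their induction squares the length scale at each level, as our construction does for $\alpha=1$.

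Dudík and Schulman [7] recursively construct different strings of length $n$ that have the same multisets of subsequences of length $2^{\Omega(\sqrt{\log n})}$. Our recursion is in the same spirit and has the same rate for $\alpha=1/2$. The pigeonhole argument behind (1) is classical for the Prouhet–Tarry–Escott problem; see [4] for sharper forms. None of these results applies directly to a robot, which chooses adaptively where to look and can return to what it has seen.

## 7 Limitations and Future Work

Our lower bounds are asymptotic, their constants are large, and the mazes are carefully constructed. They do not contradict good experimental performance in random mazes or buildings.

The construction uses the fact that the robot senses only adjacent walls, since an exact range sensor would reveal the lengths of the teeth. Theorem 1 also uses the fact that the initial orientation is unknown. Both assumptions are part of the tasks in [10].

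We do not prove matching upper bounds. It is open whether quasipolynomially many actions always suffice for a slipping robot that never spins to determine its orientation in a maze without rotational symmetry. We also do not settle other kinds of errors, such as overshooting without sideways slips.

## 8 Conclusions

For localization in known mazes, exact actuators and nearly exact actuators can behave very differently in the worst case. Stalls of a known fixed probability cost only a polynomial factor. Slips to both sides, of any fixed positive probability, can make the optimal plan-execution time superpolynomial. Together with backward steps and spins, they can make it larger than every quasipolynomial. Polynomial guarantees for real-time search with such actuators therefore require assumptions about the maze or the sensors that go beyond the solvability of the task.

## A Appendix: The Proofs

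### A.1 Proof of Theorem 4

The idea is to couple only two journeys: the first one from the mouth to the tip and the last one from the tip to the mouth. Everything between them looks the same in both teeth when it is measured from the tip.

Number the squares of a tooth by their *depth*, with depth zero for the hall square at its mouth. For a given orientation, all squares strictly between mouth and tip produce the same observation. The mouth and the tip can be recognized by their numbers of adjacent walls.

Strictly between mouth and tip, and for each orientation, the steps "ahead" and "left" change the depth by amounts that differ by exactly one. Indeed, one of them is blocked and the other runs along the tooth. We generate each outcome by drawing an independent *label*:

- With probability $\gamma$, the label is $+$ and selects whichever of these two steps gives the larger depth.
- With probability $\gamma$, the label is $-$ and selects the other one.
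- Otherwise, the outcome is drawn from the renormalized remainder of $\mu$.

The step that a label selects depends only on the orientation, and we use the same rule at the tip. A *run* is the sequence of labels and outcomes of a visit.

Let $h=\lfloor L/4\rfloor$ and $\theta=L^{-1/3}$. Call a run *balanced* if, among every $h$ consecutive labels, the numbers of $+$ and of $-$ both lie between $(1-\theta)\gamma h$ and $(1+\theta)\gamma h$. By the Chernoff bound and $\log T=n^{o(1)}$, a run is unbalanced with probability at most $4Te^{-\theta^2\gamma h/3}\le\theta$.

We associate each balanced run in the short tooth with runs in the long tooth.

1. If the run never reaches the tip, we use the same run.

2. If it reaches the tip but is cut off before it returns to the hall, we change any one label $-$ among its first $h$ labels to $+$. These moves precede the first arrival at the tip. From the changed move on, the depth in the long tooth is larger by one. The two runs are therefore at their tips at the same times, and neither reaches the hall.

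3. If it reaches the tip and returns to the hall, we make the same change. We also change any one label $+$ to $-$ among the $h$ moves that follow the move with which the robot last leaves the tip. These moves start and end strictly between mouth and tip. After the second change, the two depths agree again and neither run returns to its tip. Both runs reach the hall at the same time.

Associated runs have the same observations, and thus the same moves and orientations. They also have the same probability.

Fix a result. It determines which of the three cases applies, the number $e\in\{0,1,2\}$ of changes, and the disjoint stretches of $h$ moves in which the changes are made. Each balanced short run with this result is associated with at least $((1-\theta)\gamma h)^e$ long runs. A short run can be recovered from a long run and the positions of the changes. Thus each long run is associated with at most $((1+\theta)\gamma h+1)^e\le((1+2\theta)\gamma h)^e$ balanced short runs. Summing the probabilities over all associated pairs gives
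$$\Pr_{L+1}[\text{result}]\ \ge\ \Bigl(\frac{1-\theta}{1+2\theta}\Bigr)^2\Pr_L[\text{result, balanced}]\ \ge\ (1-6\theta)\Pr_L[\text{result, balanced}].$$
The distance between the two distributions is therefore at most $6\theta+\theta\le\eta$. ■

### A.2 Proof of Theorem 6

There are no spins, so the robot knows its orientation relative to its initial one. We use compass directions in this frame. The robot builds an exact map and ends on a known square of it. Since the maze has no rotational symmetry, matching this map with the known maze gives the pose.

*Surveying a line.* Consider a horizontal or vertical line of adjacent free squares, each with a label. Assume that the robot can determine the label of its square and be on the same square afterwards. Assume also that it notices an end of the line at the latest when it steps past it, and can then get onto the end square. A *stretch* is a maximal interval of squares with equal labels.

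A forward action advances the robot by at most one square. By determining the label after each forward action, it notices every boundary between stretches. It can therefore do the following.

1. It can find out which stretch it was in, by counting boundaries on its way to the first end.
2. It can go to the first or last square of any stretch, by approaching from the appropriate end.
3. It can measure the distance from the first end to any boundary and to the other end.

For the measurement, note that the number of forward actions needed to advance $d\le n$ squares has mean $d/q$ and variance at most $d/q^2$. By Chebyshev's inequality, $q$ times the average of $16n$ trials rounds to $d$ with probability at least 3/4. The median of $O(\log(1/\delta'))$ such estimates is wrong with probability at most $\delta'$. For now, assume that all measurements are correct.

*Shafts and floors.* A *shaft* is a maximal vertical line of free squares. With observations as labels, the robot can survey its shaft. This yields the *profile* of the shaft, the list of observations from bottom to top.

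A *floor* is a maximal horizontal line of free squares that all have a wall to the south. Each of its squares is the bottom of a shaft, and we label it with the profile of that shaft. The robot can determine this label and return to the bottom. If it steps past an end of the floor, it sees no wall to the south and moves back until it sees one again. Thus it can survey the floor. This yields an exact map of the *slab* of the floor, the union of the shafts that stand on it. The slabs partition the maze.

*Moving between slabs.* Let $C$ and $C'$ be adjacent shafts in different slabs, say with $C'$ to the east of $C$. Their bottoms lie in different rows.

The shaft $C$ is the easternmost one of its stretch on its floor. Otherwise, the next shaft on the floor would have the same bottom and height as $C$ and would be its only eastern neighbor. Likewise, $C'$ is the westernmost shaft of its stretch.

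Consider the lowest row that $C$ and $C'$ share. In each of the two shafts, the square in this row is the lowest square of a stretch of observations: either it is the bottom, or the opening to the other shaft begins there. Exactly one of the two squares has a wall to the south.

The map of the current slab shows all such openings. The robot can thus go exactly to the square in $C$, execute forward actions to the east, and notice when it has crossed. It then counts boundaries on its way down $C'$ and along the new floor, and surveys both. Since it entered at a known end of a stretch in each of these two lines, it learns exactly where it entered the new slab. This gives it the coordinates of the new slab relative to the old one. A depth-first search over the slabs now maps the whole maze.

*Number of actions.* There are at most $n$ slabs, and surveys are nested only two deep. If every measurement returned the correct value, the expected number of actions would be at most $Z=\mathrm{poly}(n,1/q)\log^2(1/\delta')$. Stop the robot after $2Z/\delta$ actions, and choose an inverse-polynomial $\delta'$ with $(2Z/\delta)\delta'\le\delta/2$. Then some measurement is wrong with probability at most $\delta/2$. By Markov's inequality, the execution with correct measurements is stopped early with probability at most $\delta/2$. ■

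## References

[1] K. Basye and T. Dean. Map learning with indistinguishable locations. In *Proceedings of the Conference on Uncertainty in Artificial Intelligence*, 1989. arXiv:1304.1492.

[2] K. Basye, T. Dean, and J. Vitter. Coping with uncertainty in map learning. In *Proceedings of the International Joint Conference on Artificial Intelligence*, 1989.

[3] B. Bonet and H. Geffner. Planning with incomplete information as heuristic search in belief space. In *Proceedings of the International Conference on Artificial Intelligence Planning and Scheduling*, pages 52–61, 2000.

[4] P. Borwein, T. Erdélyi, and G. Kós. Littlewood-type problems on [0,1]. *Proceedings of the London Mathematical Society*, 79:22–46, 1999.

[5] A. Burudgunte, P. Valiant, and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.

[6] T. Dean, D. Angluin, K. Basye, S. Engelson, L. Kaelbling, E. Kokkevis, and O. Maron. Inferring finite automata with stochastic output functions and an application to map learning. *Machine Learning*, 18:81–108, 1995.

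[7] M. Dudík and L. Schulman. Reconstruction from subsequences. *Journal of Combinatorial Theory, Series A*, 103:337–348, 2003.

[8] D. Fox, W. Burgard, and S. Thrun. Active Markov localization for mobile robots. *Robotics and Autonomous Systems*, 25:195–207, 1998.

[9] M. Genesereth and I. Nourbakhsh. Time-saving tips for problem solving with incomplete information. In *Proceedings of the National Conference on Artificial Intelligence*, pages 724–730, 1993.

[10] S. Koenig. Minimax real-time heuristic search. Technical Report GIT-COGSCI-2001/02, Georgia Institute of Technology, 2001.

[11] S. Koenig, J. Mitchell, A. Mudgal, and C. Tovey. A near-tight approximation algorithm for the robot localization problem. *SIAM Journal on Computing*, 39(2):461–490, 2009.

[12] OpenAI. Quantitative lower bounds for trace reconstruction. Preprint, github.com/openai/math, 2026.

[13] C. Papadimitriou and J. Tsitsiklis. The complexity of Markov decision processes. *Mathematics of Operations Research*, 12(3):441–450, 1987.

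[14] R. Simmons and S. Koenig. Probabilistic robot navigation in partially observable environments. In *Proceedings of the International Joint Conference on Artificial Intelligence*, pages 1080–1087, 1995.
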